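# On the Minimax Convergence Rate of Adversarially Robust Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially robust policy optimization (ARPO) trains a policy against the strongest attack on its observations. Li et al. (2025) bound its squared gradient norm by $O(K^{-1/2})+O(\delta)$. They assume a strongly convex inner problem and a $\delta$-accurate adversary whose samples are not counted. This paper determines the optimal rate when *every trajectory is counted*. Given a class $\mathcal M$ of transition models, one algorithm attains squared stationarity residual $O\big((C\log|\mathcal M|/K)^{p/(2p-2)}\big)$ after $K$ trajectories. Here $p\in[2,\infty]$ is the unknown growth order of the inner problem, and $C$ measures only how far the adversary can divert the current policy. The rate is $O(1/K)$ under strong convexity and $O(K^{-1/2})$ *without any convexity*, with no error floor. Finite MDPs need neither a model class nor a coverage condition. For every $p$, a lower bound matches the dependence on $K$, $C$ and $\log|\mathcal M|$ up to a factor $\log C$.

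## 1 Introduction

Small perturbations of an agent's observations can ruin a well-trained policy. The state-adversarial Markov decision process (SA-MDP) of Zhang et al. (2020a) models this threat, and ARPO responds by maximizing the value under the strongest attack.

Li et al. (2025, Theorem 3.2) show that ARPO approaches a first-order stationary policy (FOSP) at rate $O(K^{-1/2})+O(\delta)$. Their analysis needs strong convexity in the perturbation, which neural policies rarely have. It also leaves open how much data the adversary needs to reach accuracy $\delta$.

General minimax theory does not settle these questions. Without convexity, it assumes an oracle for the inner problem. With convexity, its tight bounds concern methods that see only stochastic gradients, whereas a reinforcement learner sees transitions.

| Result | Inner problem | Adversary's samples counted | Cost of residual $\varepsilon$ |
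|---|---|---|---|
| Li et al. (2025) | strongly convex | no | $O(\varepsilon^{-4})$ |
| Jin et al. (2020b) | arbitrary | no | $O(\varepsilon^{-4})$ |
| Gradient methods (see Song & Xu, 2026) | strongly convex / convex | yes | $\Theta(\varepsilon^{-3})$ / $\Theta(\varepsilon^{-6})$ |
| This paper, model-based | quadratic growth | yes | $\Theta(\varepsilon^{-2})$ |
| | growth of order $p$ | yes | $\Theta(\varepsilon^{-4+4/p})$ |
| | arbitrary | yes | $\Theta(\varepsilon^{-4})$ |

In this paper, the agent and the adversary share one transition model, which is refined only where the current policy can be driven by an attack. Our contributions are as follows.

- We remove convexity and the adversary oracle from the convergence theorem, and obtain a rate that adapts to the curvature of the inner problem (Theorem 3.1).
- In the strongly convex regime, we improve $K^{-1/2}$ to $K^{-1}$ with one trajectory and one gradient step per iteration (Theorem 3.2).
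- We prove matching lower bounds for all learning algorithms (Theorem 4.1).

## 2 Preliminaries and Notations

**MDP and Sampling.** Consider an MDP $(\mathcal S,\mathcal A,r,\mathbb P,\gamma,\mu_0)$ with $r\in[0,1]$ and $H=1/(1-\gamma)$. We take $\mathcal S$ and $\mathcal A$ countable to avoid measurability questions. Only $\mathbb P$ is unknown. An unknown $\mu_0$ or $r$ can be absorbed into $\mathbb P$ by adding a start state and storing a Bernoulli reward in the next state.

A *trajectory of horizon $h$* under a possibly history-dependent policy $\beta$ is $(s_0,a_0,\dots,s_T,a_T)$, where $T$ is independent and $\Pr(T=t)=h^{-1}(1-h^{-1})^t$. The learner also sees $s_{T+1}$. We write $d_h^\beta$ for the law of $(s_T,a_T)$ and $d_h^\beta[f]$ for the mean of $f$. Note that $d_h^\beta\le 2d_{2h}^\beta$.

**SA-MDP and ARPO.** Each state has a compact set $B(s)\ni s$ of observations in a Euclidean space. An adversary selects $\nu(s)\in B(s)$, and the agent acts by $\pi_\theta(\cdot|\nu(s))$. The parameter $\theta$ is unconstrained. ARPO maximizes
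$$\Phi(\theta)=\min_\nu J(\theta,\nu),\qquad J(\theta,\nu)=V^{\pi_\theta\circ\nu}(\mu_0).$$
Standard policy optimization (SPO) is the case $B(s)=\{s\}$.

For fixed $\theta$ the adversary faces an MDP. Its optimal value $V_\theta$ satisfies
$$Q_\theta=r+\gamma\mathbb PV_\theta,\qquad U_\theta(s,o)=\sum_a\pi_\theta(a|o)Q_\theta(s,a),\qquad V_\theta(s)=\min_{o\in B(s)}U_\theta(s,o).$$
Put $A_\theta(s,o)=U_\theta(s,o)-V_\theta(s)\ge0$. The performance difference identity reads
$$\operatorname{gap}(\theta,\nu):=J(\theta,\nu)-\Phi(\theta)=H\,d_H^{\pi_\theta\circ\nu}\big[A_\theta(s,\nu(s))\big].\tag{1}$$
Both $J$ and $\operatorname{gap}$ extend linearly to finite mixtures $\xi$ of adversaries.

**Assumption 2.1 (Regular Policy).** The probability $\pi_\theta(a|o)$ is continuous in $o$. Its support does not depend on $\theta$, and $\|\nabla_\theta\log\pi_\theta(a|o)\|\le G$ on the support. Every $J(\cdot,\nu)$ is $\ell$-smooth, under $\mathbb P$ and under every estimated kernel.

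The last condition holds with $\ell=2G^2H^3+G_2H^2$ whenever $\|\nabla^2_\theta\log\pi_\theta\|\le G_2$. Assumption 2.1 is in force throughout.

**FOSP.** In general $\Phi$ is not differentiable, but it is $\ell$-weakly concave. We therefore use the gradient norm of its Moreau envelope (Davis & Drusvyatskiy, 2019):
$$\mathcal R(\theta)=2\ell\|\theta^+-\theta\|,\qquad\theta^+=\arg\max_y\{\Phi(y)-\ell\|y-\theta\|^2\}.$$
A pair $(\theta,\xi)$ is nearly stationary if $\|\nabla_\theta J(\theta,\xi)\|$ and $\operatorname{gap}(\theta,\xi)$ are both small.

**Terminology.** Hats denote quantities computed in an estimated kernel $\hat{\mathbb P}$. An adversary is *$\delta$-approximate at $\theta$ in $\hat{\mathbb P}$* if $\hat A_\theta(s,\nu(s))\le\delta$ for all $s$. Finding one is a planning problem and uses no data. The symbol $\lesssim$ hides absolute constants.

## 3 Convergence of ARPO with a Learned Adversary

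The rate depends on the curvature of the inner problem and on the cost of learning the dynamics that an attack can reach. We describe each in turn and then state the theorems. The proofs are in Appendix C.

### 3.1 Curvature of the Inner Problem

**Definition 3.1 (Growth of Order $p$).** Let $p\in[2,\infty]$. The adversary has *$(p,\Gamma)$-growth* if, for all $\theta$, $s$ and $o\in B(s)$, some minimizer $o^*$ of $U_\theta(s,\cdot)$ satisfies
$$\sum_a|\pi_\theta(a|o)-\pi_\theta(a|o^*)|f(a)\le\Gamma A_\theta(s,o)^{1/p}\max_{o'\in B(s)}\sum_a\pi_\theta(a|o')f(a)$$
for all bounded $f\ge0$. We write $q=p/(p-1)\in[1,2]$.

The condition concerns only the true kernel and allows many minimizers. With the convention $A^0=1$, *every SA-MDP has $(\infty,2)$-growth*.

**Proposition 3.1 (Strong Convexity Gives Order Two).** Let $\log\pi_\theta(a|o)$ be $\Lambda$-Lipschitz in $o$.

1. If $A_\theta(s,o)\ge\frac\mu2\operatorname{dist}(o,\arg\min U_\theta(s,\cdot))^p$ everywhere, then $(p,\Lambda(2/\mu)^{1/p})$-growth holds.
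2. If also $p=2$, the minimizers are unique, and $\nabla_\theta\log\pi_\theta(a|o)$ is $\Lambda$-Lipschitz in $o$, then $\Phi$ is $L$-smooth with $L$ depending only on $\ell,G,H,\Lambda,\mu$.

Appendix E.1 derives quadratic growth from the sample-wise strong convexity used by Li et al. (2025).

### 3.2 Learning Only What the Adversary Can Reach

Let $\boldsymbol\nu=(\nu_0,\nu_1,\dots)$ range over time-dependent adversaries.

**Definition 3.2 (Adversary Cover).** A finite class $\mathcal M$ of kernels has *cover constant $C$* if, for each $\theta$ and each $\hat{\mathbb P}$ in the convex hull of $\mathcal M$, some policy $\beta$ satisfies $\hat d_{2H}^{\pi_\theta\circ\boldsymbol\nu}\le C\hat d_{4H}^\beta$ for all $\boldsymbol\nu$.

The cover $\beta$ may depend on $\theta$. Hence $C$ can be constant even when the MDP as a whole is exponentially hard to explore.

**Proposition 3.2 (Examples of Covers).**

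1. If $\pi_\theta(a|o)\le(1+\frac1{4H})\pi_\theta(a|s)$ for all $o\in B(s)$, then $C=5/2$ for every $\mathcal M$.
2. If $\mathcal A$ is finite and all kernels in $\mathcal M$ have the form $\sum_{i\le n}\phi_i(s,a)\psi_i(s')$ with common $\phi$, then $C=16(n+1)H|\mathcal A|$ for attacks of any strength.

Each round $k=1,\dots,K$ forms an estimate $\hat{\mathbb P}_k$ and chooses $\theta_k$. It then runs a probing policy $\beta_k$ for *one* trajectory of horizon $4H$ and records the last transition $(s_T,a_T,s_{T+1})$. There are two implementations.

- **Model class.** $\hat{\mathbb P}_k$ is the posterior mean under the uniform prior on $\mathcal M$, and $\beta_k$ is a cover for $(\theta_k,\hat{\mathbb P}_k)$.
- **Finite MDP.** $\hat{\mathbb P}_k$ is the empirical kernel with counts $N_k(s,a)$, and is uniform at unseen pairs. Let $\iota=|\mathcal S|\log(K+1)+\log(|\mathcal S||\mathcal A|K^2)$ and $b_k=\min\{2,\iota/N_k\}$. Take $\beta_k=\pi_{\theta_k}\circ\nu$, where $\nu$ maximizes $\hat d_{4H}^{\pi_{\theta_k}\circ\nu}[b_k]$.

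The statistical cost of the two implementations is, respectively,
$$\mathcal E=H^2C\big(1+\log|\mathcal M|+K\varepsilon_{\rm app}\big),\qquad \mathcal E=H^2|\mathcal S|^2|\mathcal A|\log^2(2|\mathcal A|K).\tag{2}$$
Here $\varepsilon_{\rm app}=\min_{\mathbb P'\in\mathcal M}\sup_{s,a}\operatorname{KL}(\mathbb P(\cdot|s,a)\|\mathbb P'(\cdot|s,a))$, which vanishes if $\mathbb P\in\mathcal M$.

### 3.3 Rates of Convergence to FOSPs

*ARPO with replay* obtains $(\theta_k,\xi_k)$ by running the following routine in $\hat{\mathbb P}_k$, starting from $\theta_{k-1}$, with $\epsilon^2=\delta=1/K$.

> **Algorithm 1 (Replay).** Set $M=GH^2$, $\tau=\min\{\frac{\epsilon}{2\ell},\frac{\delta}{4M}\}$ and $\delta_0=\min\{\frac\delta2,\frac{\tau\epsilon}{8H}\}$. Let $\xi$ be a $\delta_0$-approximate adversary at $\theta$. Repeat:
>
> 1. Let $g=\nabla_\theta\hat J(\theta,\xi)$. If $\|g\|\le\epsilon$, return $(\theta,\xi)$.
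> 2. Let $\theta'=\theta+\tau g/\|g\|$. Find a $\delta_0$-approximate $\nu'$ at $\theta'$, and let $g'=\nabla_\theta\hat J(\theta,\nu')$.
> 3. If $\langle g',g\rangle\ge\|g\|^2/2$, replace $(\theta,\xi)$ by $(\theta',\nu')$. Otherwise replace $\xi$ by $(1-\lambda)\xi+\lambda\nu'$, where $\lambda=\|g\|^2/(8M^2)$.

**Theorem 3.1 (Convergence of ARPO at Every Growth Order).** Run ARPO with replay for $K$ trajectories in total, and draw $k$ uniformly from $\{1,\dots,K\}$. For every $(p,\Gamma)$ for which growth holds,
$$\mathbb E\|\nabla_\theta J(\theta_k,\xi_k)\|^2\lesssim\frac{1+G^2H^5\mathcal E}{K},\qquad \mathbb E\operatorname{gap}(\theta_k,\xi_k)\lesssim\frac HK+H\Big(\frac{\Gamma^2H^4\mathcal E}{K}\Big)^{q/2},$$
and consequently
$$\mathbb E\,\mathcal R(\theta_k)^2\lesssim\ell H\Big(\frac{\Gamma^2H^4\mathcal E}{K}\Big)^{q/2}+\frac{1+\ell H+G^2H^5\mathcal E}{K}.$$
In particular, the bounds hold with $q=1$ and $\Gamma=2$ with no condition on the inner problem. The algorithm does not use $p$ or $\Gamma$, and its number of planning calls is polynomial in $K,H,G,\ell$.

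In the regime of Proposition 3.1(2), replay is unnecessary and the gradient of $\Phi$ itself is controlled.

**Theorem 3.2 (Fast Convergence of Single-Step ARPO).** Suppose that $(2,\Gamma)$-growth holds and $\Phi$ is $L$-smooth. Let $\nu_k$ be $\delta$-approximate at $\theta_k$ in $\hat{\mathbb P}_k$, and set $\theta_{k+1}=\theta_k+L^{-1}\nabla_\theta\hat J_k(\theta_k,\nu_k)$. With $\Delta=\sup\Phi-\Phi(\theta_1)$,
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla\Phi(\theta_k)\|^2\lesssim\frac{L\Delta+\big(G^2+(\ell+L)\Gamma^2\big)H^5\mathcal E}{K}+(\ell+L)H\delta.$$

The left side is the quantity that Li et al. (2025) bound by $O(K^{-1/2})+O(\delta)$. Here $K$ includes the adversary's data. Also, $\delta$ is only a numerical tolerance, so taking $\delta=1/K$ costs no trajectories.

## 4 Flat Inner Problems Slowing Down Convergence

We next show that no algorithm improves on these rates. The proof is in Appendix D.

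**Theorem 4.1 (Matching Lower Bound).** Let $p\in[2,\infty]$, $\ell\ge1$, $n,m\ge1$ and $K\ge nm\max\{32,2n^2\ell^2\}$. There are a policy class and a class $\mathcal M$ of finite SA-MDPs with
$$H=2,\qquad G=1,\qquad C=2(m+2),\qquad|\mathcal M|=(m+1)^n,$$
in which every instance satisfies Assumption 2.1, has $(p,72)$-growth, and has an $\ell$-smooth $\Phi$. For every algorithm that outputs $\hat\theta$ after $K$ trajectories under arbitrary policies, some $\mathbb P\in\mathcal M$ gives
$$\frac94\,\mathbb E\,\mathcal R(\hat\theta)^2\ge\mathbb E\|\nabla\Phi(\hat\theta)\|^2\ge\frac{\ell}{512}\Big(\frac{nm}{K}\Big)^{q/2}.$$

Here $C\log|\mathcal M|\le6nm\log(m+1)$. So for these constant values of $H,G,\Gamma$ and large $K$, the minimax squared residual is
$$\ell\,\big(C\log|\mathcal M|/K\big)^{p/(2p-2)}$$
up to a factor $O(\log C)$. The case $p=2$ shows that the rate of Theorem 3.2 is optimal under its hypotheses.

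The result also separates ARPO from SPO. SPO has $(2,0)$-growth and $C=2$, so $O(\varepsilon^{-2}\log|\mathcal M|)$ trajectories suffice. ARPO can require order $\varepsilon^{-4}$ even when $|\mathcal M|=2$ and its objective is smooth.

## 5 Conclusion

Once the adversary's data are counted, the cost of ARPO ranges from $\varepsilon^{-2}$ to $\varepsilon^{-4}$, and the growth order of the inner problem fixes the exponent. Convexity affects the speed of convergence but is not needed for it. The learner has to explore only the region into which its current policy can be diverted.

## A Outline of Appendix

Appendix B reviews related work. Appendices C and D prove the results of Sections 3 and 4. Appendix E compares our hypotheses with those of Li et al. (2025), and Appendix F lists limitations.

## B Related Work

**Minimax Optimization.** With an inner oracle, gradient steps reach Moreau stationarity in $O(\varepsilon^{-4})$ calls (Davis & Drusvyatskiy, 2019; Jin et al., 2020b). With stochastic gradients for both players and variance reduction, the tight exponents for zero-respecting methods are $3$ under strong convexity and $6$ under convexity (Luo et al., 2020; Wu et al., 2026; Zhang et al., 2026; Song & Xu, 2026). Our bounds avoid these barriers by using transitions. Kalogiannis et al. (2024) obtain polynomial sample complexity against an adversary that faces a finite MDP, under the more restrictive protocol of independent learning.

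**Model-Based Exploration.** Pairing online density estimation with a cover computed in the estimated model is due to Foster et al. (2021) and Amortila et al. (2024). We apply it to the attacks on one policy at a time. The finite implementation follows reward-free exploration (Jin et al., 2020a; Kaufmann et al., 2021). For finite MDPs, reward-free exploration followed by planning would also give the exponent $4$. That route has no analogue under an adversary cover alone.

**Fast Rates.** Margin and growth conditions are known to accelerate the value convergence of greedy policies (Hu et al., 2021; Duan & Wainwright, 2024; Wang et al., 2026). Lemma C.3 uses their self-bounding mechanism for the adversary. To our knowledge, the resulting stationarity rates for ARPO and the matching lower bound are new.

**Other Tools.** Algorithm 1 adapts the descend-or-average scheme of Zhang et al. (2020b). Lemma C.1 is the Hellinger subadditivity of Jayram (2009) and Foster et al. (2024), reproved for completeness. Appendix D combines Assouad's method with the bandit argument of Auer et al. (2002).

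## C Convergence Analysis

### C.1 Notations

For an estimate $\hat{\mathbb P}$ and a parameter $\theta$, define
$$e^2(s,a)=\sum_{s'}\Big(\sqrt{\mathbb P(s'|s,a)}-\sqrt{\hat{\mathbb P}(s'|s,a)}\Big)^2\le2,\qquad u^2=\sup_{\boldsymbol\nu}d_{2H}^{\pi_\theta\circ\boldsymbol\nu}[e^2].$$
Write $e_k,u_k$ for their values at $(\theta_k,\hat{\mathbb P}_k)$. The total variation distance is at most $e$, and $e^2$ is at most the KL divergence in either direction.

For a trajectory of horizon $H$ under $\pi_\theta\circ\nu$, in any kernel,
$$\nabla_\theta J(\theta,\nu)=\mathbb EX,\qquad X=Hr(s_T,a_T)\sum_{j\le T}\nabla_\theta\log\pi_\theta(a_j|\nu(s_j)).\tag{3}$$
Since $\mathbb E(T+1)=H$ and $\mathbb E(T+1)^2\le2H^2$, we have $\mathbb E\|X\|\le M$ and $\mathbb E\|X\|^2\le2M^2$, where $M=GH^2$.

This holds from any initial state, so $V_\theta$ and $Q_\theta$ are $M$-Lipschitz in $\theta$. So is $U_\theta$, because $GH+\gamma M=M$. Hence $A_\theta$ is $2M$-Lipschitz in $\theta$.

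### C.2 Preparations

**Lemma C.1 (Change of Model).** Let $\mathsf p,\hat{\mathsf p}$ be the laws of a trajectory of horizon $h$ under $\beta$ in $\mathbb P,\hat{\mathbb P}$. Then
$$D^2:=\sum(\sqrt{\mathsf p}-\sqrt{\hat{\mathsf p}})^2\le10(h-1)d_h^\beta[e^2].$$
If $e^2\le f\le2$, then $\hat d_h^\beta[f]\le40h\,d_h^\beta[f]$. Both claims remain true with the kernels exchanged.

*Proof.* Condition on $T=t$. Reveal the trajectory one symbol at a time, and freeze a prefix $x$ as soon as $\hat{\mathsf p}(x)>4\mathsf p(x)$. Let $Z$ be the sum of $(\sqrt{\mathsf p(x)}-\sqrt{\hat{\mathsf p}(x)})^2$ over the current prefixes, frozen or not.

Appending the initial state or an action does not change $Z$. Appending a state to an unfrozen prefix $x$ that ends in $(s,a)$ adds
$$\sqrt{\mathsf p(x)\hat{\mathsf p}(x)}\,e^2(s,a)\le2\mathsf p(x)e^2(s,a).$$
At the end, therefore, $Z\le2\sum_{j<t}\mathbb Ee^2(s_j,a_j)$.

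The completions of a frozen prefix contribute at most $\mathsf p(x)+\hat{\mathsf p}(x)\le5(\sqrt{\hat{\mathsf p}(x)}-\sqrt{\mathsf p(x)})^2$ to the full squared distance. That distance is thus at most $5Z$. Averaging over $T$ and using $\Pr(T>j)=(h-1)\Pr(T=j)$ gives the first claim.

Minkowski's inequality gives $\hat d_h^\beta[f]^{1/2}\le d_h^\beta[f]^{1/2}+\sqrt2D$. Hence $\hat d_h^\beta[f]\le2d_h^\beta[f]+4D^2\le40h\,d_h^\beta[f]$. ∎

**Lemma C.2 (Cumulative Model Error).** For any rule that chooses $\theta_k$ from past data, both implementations satisfy $\mathbb E\sum_{k\le K}u_k^2\lesssim\mathcal E$.

*Proof.* Let $(s^k,a^k,y^k)$ be the recorded transitions.

*Model class.* We may assume $\varepsilon_{\rm app}<\infty$. The posterior predictions telescope:
$$\prod_k\hat{\mathbb P}_k(y^k|s^k,a^k)=\frac1{|\mathcal M|}\sum_{\mathbb P'\in\mathcal M}\prod_k\mathbb P'(y^k|s^k,a^k).$$
Keep only the term attaining $\varepsilon_{\rm app}$, divide by the true likelihood, and take logarithms and expectations. This gives
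$$\mathbb E\sum_kd_{4H}^{\beta_k}[e_k^2]\le\mathbb E\sum_kd_{4H}^{\beta_k}\big[\operatorname{KL}(\mathbb P\|\hat{\mathbb P}_k)\big]\le\log|\mathcal M|+K\varepsilon_{\rm app}.$$
The claim follows, because Lemma C.1, the cover, and Lemma C.1 again give
$$u_k^2\le80H\sup_{\boldsymbol\nu}\hat d_{2H}^{\pi_{\theta_k}\circ\boldsymbol\nu}[e_k^2]\le80HC\,\hat d_{4H}^{\beta_k}[e_k^2]\lesssim H^2C\,d_{4H}^{\beta_k}[e_k^2].$$

*Finite MDP.* The empirical law $\hat P$ of $N$ independent samples from a law $P$ on $\mathcal S$ satisfies $\Pr(\operatorname{KL}(\hat P\|P)>x)\le(N+1)^{|\mathcal S|}\exp(-Nx)$ (Cover & Thomas, 2006, Theorem 11.2.1). Take a union bound over $(s,a)$ and $N\le K$. With probability at least $1-1/K$, we then have $e_k^2\le b_k$ for all $k$.

A stationary adversary maximizes a discounted reward among all time-dependent ones. On the event above, Lemma C.1 therefore gives
$$u_k^2\le80H\sup_{\boldsymbol\nu}\hat d_{2H}^{\pi_{\theta_k}\circ\boldsymbol\nu}[b_k]\le160H\,\hat d_{4H}^{\beta_k}[b_k]\lesssim H^2d_{4H}^{\beta_k}[b_k].$$
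The complementary event contributes at most $2$ to $\mathbb E\sum_ku_k^2$. Finally,
$$\mathbb E\sum_kd_{4H}^{\beta_k}[b_k]=\mathbb E\sum_kb_k(s^k,a^k)\le|\mathcal S||\mathcal A|\big(2+\iota(1+\log K)\big).\qquad∎$$

**Lemma C.3 (Quality of the Learned Adversary).** Let $\nu$ be $\delta$-approximate at $\theta$ in $\hat{\mathbb P}$. Under $(p,\Gamma)$-growth,
$$\|\nabla_\theta J(\theta,\nu)-\nabla_\theta\hat J(\theta,\nu)\|^2\le160G^2H^5u^2,\qquad\operatorname{gap}(\theta,\nu)\le2H\delta+H(4\Gamma H^2u)^q.$$

*Proof.* By (3) and Cauchy–Schwarz, the squared gradient error is at most
$$D^2\sum(\sqrt{\mathsf p}+\sqrt{\hat{\mathsf p}})^2\|X\|^2\le8M^2D^2.$$
Lemma C.1 gives $D^2\le20Hu^2$, which proves the first bound.

For the second, drop the subscript $\theta$ and put
$$w(s)=\max_{o\in B(s)}\sum_a\pi(a|o)\,|\hat Q-Q|(s,a).$$
The maximum is attained at some $\nu^\sharp(s)$, by compactness and Scheffé's lemma.

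*Step 1: a pointwise bound.* Take $o=\nu(s)$ and $o^*$ from Definition 3.1, and write $A=A(s,o)$. Since $\hat U(s,o)-\hat U(s,o^*)\le\delta$,
$$A\le\delta+\sum_a\big(\pi(a|o)-\pi(a|o^*)\big)(Q-\hat Q)(s,a)\le\delta+\Gamma A^{1/p}w(s).$$
Either $A\le2\delta$ or $A^{1/q}\le2\Gamma w(s)$. In both cases,
$$A(s,\nu(s))\le2\delta+(2\Gamma w(s))^q.\tag{4}$$

*Step 2: a second moment bound.* We have $|\hat V-V|\le w$ and $\hat Q-Q=\gamma(\hat{\mathbb P}-\mathbb P)\hat V+\gamma\mathbb P(\hat V-V)$. As $\hat V\in[0,H]$, this yields $|\hat Q-Q|\le He+\gamma\mathbb Pw$. Unroll this inequality along $\nu^\sharp$ and apply Cauchy–Schwarz:
$$w(s)^2\le H^3\,\mathbb E^{\nu^\sharp}\Big[\sum_j\gamma^je^2(s_j,a_j)\,\Big|\,s_0=s\Big].$$

Let $\boldsymbol\nu^{(t)}$ follow $\nu$ before time $t$ and $\nu^\sharp$ from time $t$ on. With $\kappa=1-\frac1{2H}$ we have $\gamma\le\kappa^2$, so $\gamma^{t+j}\le\kappa^t\kappa^{t+j}$. Thus
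$$d_H^{\pi\circ\nu}[w^2]\le H^2\sum_t\kappa^t\sum_j\kappa^{t+j}\,\mathbb E^{\boldsymbol\nu^{(t)}}e^2(s_{t+j},a_{t+j})\le H^2\cdot2H\cdot2Hu^2.$$
Insert (4) into (1). Since $q\le2$, Jensen's inequality finishes the proof. ∎

**Lemma C.4 (Termination of Replay).** Algorithm 1 stops after $O\big((1+\frac H{\tau\epsilon})(1+\frac{M^2}{\epsilon^2})\big)$ planning calls. Every adversary in the returned mixture is $\delta$-approximate at the returned $\theta$.

*Proof.* Each adversary in $\xi$ is $\delta_0$-approximate at a point within $\tau$ of $\theta$. The second claim follows from $\delta_0+2M\tau\le\delta$.

When $\theta$ moves, (1) in $\hat{\mathbb P}$ and smoothness give
$$\hat\Phi(\theta')\ge\hat J(\theta',\nu')-H\delta_0\ge\hat J(\theta,\nu')+\frac{\tau\epsilon}2-\frac{\ell\tau^2}2-\frac{\tau\epsilon}8\ge\hat\Phi(\theta)+\frac{\tau\epsilon}8.$$
Since $\hat\Phi\in[0,H]$, there are at most $8H/(\tau\epsilon)$ moves.

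Otherwise, the new gradient $g^+=g+\lambda(g'-g)$ satisfies
$$\|g^+\|^2\le(1-\lambda)\|g\|^2+4\lambda^2M^2=\|g\|^2-\frac{\|g\|^4}{16M^2}.$$
So $\|g\|^{-2}$ grows by at least $1/(16M^2)$, and at most $1+16M^2/\epsilon^2$ such steps occur in a row. ∎

**Lemma C.5 (From Pairs to Policies).** For all $(\theta,\xi)$,
$$\mathcal R(\theta)^2\le16\big(\ell\operatorname{gap}(\theta,\xi)+\|\nabla_\theta J(\theta,\xi)\|^2\big).$$

*Proof.* Put $x=\|\theta^+-\theta\|$ and $g=\nabla_\theta J(\theta,\xi)$. Then
$$\Phi(\theta)+\ell x^2\le\Phi(\theta^+)\le J(\theta^+,\xi)\le\Phi(\theta)+\operatorname{gap}(\theta,\xi)+\|g\|x+\tfrac\ell2x^2.$$
Use $\|g\|x\le\ell x^2/4+\|g\|^2/\ell$ and $\mathcal R=2\ell x$. ∎

### C.3 Main Convergence Results

*Proof of Theorem 3.1.* By Lemma C.4, Lemma C.3 applies to each adversary in $\xi_k$ with $\delta=1/K$. Average over $\xi_k$ and use $\|\nabla_\theta\hat J_k(\theta_k,\xi_k)\|^2\le1/K$:
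$$\|\nabla_\theta J(\theta_k,\xi_k)\|^2\le\frac2K+320G^2H^5u_k^2,\qquad\operatorname{gap}(\theta_k,\xi_k)\le\frac{2H}K+H(4\Gamma H^2u_k)^q.$$
For uniform $k$, Lemma C.2 gives $\mathbb Eu_k^2\lesssim\mathcal E/K$. Jensen's inequality then gives $\mathbb Eu_k^q\lesssim(\mathcal E/K)^{q/2}$. This proves the first two bounds, and Lemma C.5 gives the third. ∎

*Proof of Theorem 3.2.* Put $g_k=\nabla_\theta\hat J_k(\theta_k,\nu_k)$. By $L$-smoothness,
$$2L\big(\Phi(\theta_{k+1})-\Phi(\theta_k)\big)\ge\|\nabla\Phi(\theta_k)\|^2-\|g_k-\nabla\Phi(\theta_k)\|^2.$$
For any $\nu$, the function $J(\cdot,\nu)-\Phi$ is nonnegative and $(\ell+L)$-smooth on the whole space. Hence
$$\|\nabla_\theta J(\theta,\nu)-\nabla\Phi(\theta)\|^2\le2(\ell+L)\operatorname{gap}(\theta,\nu).\tag{5}$$
Combining (5) with Lemma C.3 for $q=2$ gives
$$\|g_k-\nabla\Phi(\theta_k)\|^2\le\big(320G^2+64(\ell+L)\Gamma^2\big)H^5u_k^2+8(\ell+L)H\delta.$$
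Sum over $k$ and apply Lemma C.2. ∎

### C.4 Verifying Growth and Covers

*Proof of Proposition 3.1.* The inequality $|x-y|\le|\log x-\log y|\,(x+y)/2$ gives
$$|\pi_\theta(a|o)-\pi_\theta(a|o')|\le\Lambda\|o-o'\|\,\frac{\pi_\theta(a|o)+\pi_\theta(a|o')}2.\tag{6}$$
Taking $o'$ to be the minimizer nearest to $o$ proves part 1.

For part 2, let $\nu_\theta$ be the strongest adversary, and put $o=\nu_\theta(s)$, $o'=\nu_{\theta'}(s)$ and $x=\|o-o'\|$. Adding the growth inequalities at $\theta$ and $\theta'$ gives
$$\mu x^2\le F(\theta)-F(\theta'),\qquad F(y)=\sum_a\big(\pi_y(a|o')-\pi_y(a|o)\big)Q_y(s,a).$$
By (6), $\sum_a|\pi_y(a|o')-\pi_y(a|o)|\le\Lambda x$ and $\sum_a\|\nabla\pi_y(a|o')-\nabla\pi_y(a|o)\|\le(1+G)\Lambda x$. So $F$ is $c_1x$-Lipschitz with $c_1=\Lambda((1+G)H+M)$. It follows that $x\le c_1\|\theta-\theta'\|/\mu$.

Now suppose an adversary is moved by at most $x$ at every state. Given $T$, the variable $X$ in (3) changes by at most $H(T+1)\Lambda x$, and the trajectory law changes by at most $(T+1)\Lambda x$ in $\ell_1$. Thus $\nabla_\theta J$ changes by at most $c_2x$, where $c_2=\Lambda(H^2+2GH^3)$.

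Therefore $g(\theta)=\nabla_\theta J(\theta,\nu)|_{\nu=\nu_\theta}$ is Lipschitz with constant $L=\ell+c_1c_2/\mu$. Finally,
$$J(\theta',\nu_{\theta'})-J(\theta,\nu_{\theta'})\le\Phi(\theta')-\Phi(\theta)\le J(\theta',\nu_\theta)-J(\theta,\nu_\theta).$$
Both outer terms equal $\langle g(\theta),\theta'-\theta\rangle+O(\|\theta'-\theta\|^2)$, so $g=\nabla\Phi$. ∎

*Proof of Proposition 3.2.* For part 1, take $\beta=\pi_\theta$. The likelihood ratio through time $t$ is at most $(1+\frac1{4H})^{t+1}$, and $(1-\frac1{2H})(1+\frac1{4H})\le1-\frac1{4H}$. Summing over $t$ bounds the occupancy ratio by $2(1+\frac1{4H})\le5/2$.

For part 2, the state marginals of $\hat d_{2H}^{\pi_\theta\circ\boldsymbol\nu}$ form a bounded subset of the span of $\mu_0$ and the rows of $\hat{\mathbb P}$. This span has dimension at most $n+1$. Among the marginals, choose a basis $\sigma_1,\dots,\sigma_{n'}$ of their span whose absolute determinant is at least half the supremum. By Cramer's rule, every marginal has coefficients in $[-2,2]$, so it is at most $2\sum_i\sigma_i$. This is the barycentric spanner of Awerbuch & Kleinberg (2008).

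Let $\beta$ pick $i$ uniformly and follow the attacked policy behind $\sigma_i$, replacing each action by a uniform one with probability $\frac1{4H}$. Since $(1-\frac1{4H})^2\ge1-\frac1{2H}$,
$$\hat d_{4H}^\beta(s,a)\ge\frac{\sum_i\sigma_i(s)}{8(n+1)H|\mathcal A|}.\qquad∎$$

## D Analysis of the Hard Instances

This appendix proves Theorem 4.1. An almost undetectable change in the dynamics switches the strongest attack. The switch turns a cosine landscape into a sine landscape, and no parameter is stationary for both.

**Construction.** Put
$$\alpha=\sqrt{\frac{nm}{8K}}\le\frac1{16},\qquad c=\frac{\alpha^q}{16},\qquad\rho=\frac{\alpha^{q-1}}2,\qquad\omega=\sqrt{\frac{n\ell}c},$$
so that $\alpha\rho=8c$. Let $\gamma=1/2$. The initial state is uniform on $\{1,\dots,n\}$. It is followed by one of two absorbing states, *win* and *lose*. The reward is $1$ at *win* and $0$ elsewhere.

The actions are $+,-,1,\dots,m$, and the kernels are indexed by $z\in\{0,\dots,m\}^n$. At state $i$, action $+$ always wins, action $-$ always loses, and action $j$ wins with probability $\frac12-\alpha\mathbb I(z_i=j)$. Thus $Q_\theta(i,a)$ equals the winning probability.

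The absorbing states cannot be attacked, and the policy is uniform there. State $i$ has $2m+1$ observations of its own, with $o_0=i$. At each of them, the policy gives mass $x$ to action $j$ and masses $\frac{1-x}2\pm y$ to actions $\pm$. For $\theta\in\mathbb R^n$ and $1\le j\le m$, the values are:

| Observation | $x$ | $y$ | $U_\theta(i,\cdot)-\frac12$ |
|---|---|---|---|
| $o_0$ | $0$ | $c\cos\omega\theta_i$ | $c\cos\omega\theta_i$ |
| $o_j$ | $\rho$ | $4c+c\sin\omega\theta_i$ | $4c-8c\,\mathbb I(z_i=j)+c\sin\omega\theta_i$ |
| $\bar o_j$ | $1/2$ | $1/8$ | at least $3/32$ |

The unique minimizer is $o_{z_i}$. Hence
$$\|\nabla\Phi(\theta)\|^2=\frac{c\ell}n\sum_{i=1}^nW_i,\qquad W_i=\begin{cases}\sin^2\omega\theta_i,&z_i=0,\\ \cos^2\omega\theta_i,&z_i\ne0.\end{cases}\tag{7}$$
The extra observations can be regarded as unreachable copies of state $i$. Attacks then never alter the optimal action, so the instances are also ISA-MDPs in the sense used by Li et al. (2025).

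**Regularity and cover.** Actions $\pm$ have mass at least $1/8$ at every observation in the table. The score is therefore at most $8c\omega=2\sqrt{n\ell\alpha^q}\le1$, where we use $K\ge2n^3m\ell^2$.

In any mixture of the kernels, $J(\theta,\nu)$ is a constant plus $\frac cn\sum_ih_i(\omega\theta_i)$ with $h_i\in\{\sin,\cos,0\}$. So $J(\cdot,\nu)$ and $\Phi$ are $\ell$-smooth.

Every attacked policy has trajectory likelihood ratio at most $m+2$ against the uniform policy. This gives $C=2(m+2)$.

**Growth.** At state $i$, every action has mass at least $1/8$ under some observation. The maximum in Definition 3.1 is thus at least $\|f\|_\infty/8$. It suffices to show
$$\|\pi_\theta(\cdot|o)-\pi_\theta(\cdot|o_{z_i})\|_1\le9A_\theta(i,o)^{1/p}.$$

- For $o=\bar o_j$, the left side is at most $2$, while $A_\theta\ge1/16$ gives $A_\theta^{1/p}\ge1/4$.
- For $o=o_j$ with $0\le j\le m$ and $j\ne z_i$, the left side is at most $2(2\rho+10c)\le6\rho=3\alpha^{q/p}$. Here $A_\theta\ge2c=\alpha^q/8$ gives $A_\theta^{1/p}\ge\alpha^{q/p}/3$.

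**Information bound.** Draw the $z_i$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,m\}$. Fix $i$ and the other coordinates. Let $P_j$ be the law of the transcript and output when $z_i=j$, and let $N_j$ count the uses of action $j$ at state $i$.

A trajectory visits $i$ only if it starts there, so $\sum_{j\ge1}\mathbb E_0N_j\le K/n$. The chain rule gives
$$\operatorname{KL}(P_0\|P_j)=-\tfrac12\log(1-4\alpha^2)\,\mathbb E_0N_j\le4\alpha^2\,\mathbb E_0N_j.$$
By the inequalities of Pinsker and Jensen,
$$\frac1m\sum_{j=1}^m\operatorname{TV}(P_0,P_j)\le\sqrt{\frac{2\alpha^2K}{nm}}=\frac12.$$
Therefore
$$\mathbb EW_i=\frac12\mathbb E_0\sin^2\omega\hat\theta_i+\frac1{2m}\sum_{j=1}^m\mathbb E_j\cos^2\omega\hat\theta_i\ge\frac12\Big(1-\frac12\Big)=\frac14.$$
By (7), some $z$ has $\mathbb E\|\nabla\Phi(\hat\theta)\|^2\ge c\ell/4\ge\frac\ell{512}(nm/K)^{q/2}$.

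Finally, $\nabla\Phi(\theta^+)=2\ell(\theta^+-\theta)$ and $\ell$-smoothness give $\|\nabla\Phi(\theta)\|\le\frac32\mathcal R(\theta)$. ∎

## E Additional Discussions and Clarifications

### E.1 Relation to Sample-Wise Strong Convexity

Li et al. (2025) assume that $o\mapsto HR\log\pi_\theta(a|o)$ is $\mu$-strongly convex for each $(s,a)$ and each sampled return $R$. Their Lemmas C.1 and C.4 take the strongest attack $o^*$ to minimize each of these functions. Averaging over $R$ then gives
$$Q_\theta(s,a)\,x_a\ge\frac\mu{2H}\|o-o^*\|^2,\qquad x_a=\log\frac{\pi_\theta(a|o)}{\pi_\theta(a|o^*)}.$$
Suppose $|x_a|\le b$, which holds for a log-Lipschitz policy and a bounded attack radius. Since $(\exp(x)-1)/x\ge\exp(-|x|)$,
$$A_\theta(s,o)=\sum_a\pi_\theta(a|o^*)Q_\theta(s,a)\big(\exp(x_a)-1\big)\ge\frac{\mu\exp(-b)}{2H}\|o-o^*\|^2.$$
The calculation allows rewards of either sign, and shifting the rewards leaves $A_\theta$ unchanged. For such policies, their hypothesis therefore implies quadratic growth around a unique minimizer.

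### E.2 Convergence Without a Model Class

If no model class is available, standard variance reduction still improves on $K^{-1/2}$ when the adversary is free, as it is in Li et al. (2025). The argument combines SPIDER (Fang et al., 2018) with mixture importance sampling (cf. Paczolay et al., 2026).

**Proposition E.1.** Assume the hypotheses of Proposition 3.1(2), and let the score also be $\Lambda$-Lipschitz in $\theta$. Given an oracle for $\delta$-approximate adversaries in $\mathbb P$, $K$ trajectories suffice for an average squared gradient norm of $O(K^{-2/3}+\delta)$.

*Proof.* Constants here depend only on $\ell,G,H,\Lambda,\mu$. Let $\nu_k$ be the oracle's answer at $\theta_k$, and put $x_k=\|\theta_k-\theta_{k-1}\|+\sqrt\delta$. Quadratic growth and the Lipschitz continuity of $\nu_\theta$ give $\sup_s\|\nu_k(s)-\nu_{k-1}(s)\|=O(x_k)$.

Let $\mathsf p_k$ and $X_k$ be the trajectory law and the variable (3) at $(\theta_k,\nu_k)$. For a trajectory drawn from $(\mathsf p_k+\mathsf p_{k-1})/2$, set
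$$Y_k=\frac{2(\mathsf p_kX_k-\mathsf p_{k-1}X_{k-1})}{\mathsf p_k+\mathsf p_{k-1}}=X_k-X_{k-1}+\tanh\Big(\frac12\log\frac{\mathsf p_k}{\mathsf p_{k-1}}\Big)(X_k+X_{k-1}).$$
The transition probabilities cancel, so $Y_k$ is computable. It is unbiased for the difference of the two gradients. Also $\|Y_k\|=O((T+1)^2x_k)$, so its conditional second moment is $O(x_k^2)$.

Take $b^2$ steps $\theta_{k+1}=\theta_k+\eta g_k$. At the first step and every $b$ steps thereafter, reset $g_k$ to an average of $b^2$ copies of $X_k$. At other steps, add to $g_{k-1}$ an average of $b$ copies of $Y_k$. This uses at most $2b^3$ trajectories.

The sampling errors are martingale increments. Together with (1) and (5), this gives
$$\sum_k\mathbb E\|g_k-\nabla\Phi(\theta_k)\|^2=O\Big(1+b^2\delta+\eta^2\sum_k\mathbb E\|g_k\|^2\Big).$$
For $\eta\le1/(2L)$, smoothness gives
$$\frac2\eta\big(\Phi(\theta_{k+1})-\Phi(\theta_k)\big)\ge\|\nabla\Phi(\theta_k)\|^2+\frac12\|g_k\|^2-\|g_k-\nabla\Phi(\theta_k)\|^2.$$
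For a small constant $\eta$, summing yields $\sum_k\mathbb E\|\nabla\Phi(\theta_k)\|^2=O(1+b^2\delta)$. Take $b=\lfloor(K/2)^{1/3}\rfloor$. ∎

## F Limitations and Future Work

Theorems 3.1 and 3.2 need a finite MDP or a model class with a cover. They count trajectories and treat planning, model gradients and covers as computations. Without convexity, the per-state attack can be computationally hard.

The dependence on $H$ is not optimized. For finite MDPs, our upper and lower bounds on the number of trajectories differ by a factor $|\mathcal S|$ and logarithms. Finally, like the theorem of Li et al. (2025), our results certify first-order stationarity and do not exclude stationary policies of low value.
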